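# On the tuning of hyperparameters by marginal likelihood: finite-sample oracle inequalities in weighted MSE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Marginal likelihood tuning of ridge regression is known to minimize a weighted Mean Squared Error (MSE) as the data length grows. We show that this is the limit of an exact inequality, valid for every data length, regression matrix and true parameter, under Gaussian noise of known variance. The competitors are Bayes estimators for Gaussian priors, and the output error is weighted by the competitor's own output covariance. The tuned priors need not be Gaussian: their family only has to be closed under interpolation with the competitor's prior. The maximizer of the expected log marginal likelihood is then never worse than the competitor. Integrating out $k$ variance components uniformly over a compact convex set costs at most $4k$ at unit noise variance, whatever the laws of the components. For maximization of the observed marginal likelihood, we prove inequalities with leading constant one and a remainder when the priors are Gaussian or log-concave. Without log-concavity, maximization can double the MSE.

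## 1. INTRODUCTION

Bayesian methods for system identification usually choose their hyperparameters by marginal likelihood. Their users, however, care about the estimation error, and have no reason to believe that the system was drawn from the prior. What does the marginal likelihood guarantee in that situation?

[Aravkin et al., 2012] gave an answer for the prior $N(0,\lambda I)$ in the model $y=G\theta+v$. With a fixed number of parameters and a growing number of data, the estimate of $\lambda$ has the same limit as the minimizer of a weighted error $MSE^W$. In general it does not minimize the output error $MSE^y$. Those authors asked what the weighting means, and proposed more general priors as future work.

Later studies concern the robustness of the method [Pillonetto and Chiuso, 2015] and its large-sample behaviour [Mu et al., 2018, Ju et al., 2025]. For the usual losses it is in general not optimal [Wahba, 1985, Mu et al., 2018, Ghosh et al., 2025]. Oracle inequalities with leading constant one are instead available for methods built on unbiased risk estimates [Leung and Barron, 2006, Dalalyan and Salmon, 2012, Ghosh et al., 2025].

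Here we prove such inequalities for the marginal likelihood itself, by letting the weighting depend on the competitor. Against ridge regression with parameter $\lambda$, at unit noise variance, the right criterion is
$$MSE^y+\lambda\,MSE^W .$$
In this criterion, the excess error of *any* prior over ridge regression is bounded by a directional derivative of its expected log marginal likelihood. The same holds with any Gaussian kernel in place of $\lambda I$. No assumption is made on the rank or conditioning of $G$, or on the true parameter.

Our identity builds on [Stein, 1981]. It is related to de Bruijn type formulas [Lyu, 2009, Verdú, 2010], in which the true distribution moves together with the model. For Gaussian priors, [Mu et al., 2018] observed that the gradients of the marginal likelihood and of the MSE differ by a matrix factor. Domination of least squares by superharmonic priors and their mixtures is classical [Stein, 1981, George, 1986], and the loss $MSE^W$ appears in minimax ridge regression [Kubokawa and Srivastava, 2002].

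Section 2 introduces the estimators and the basic identity. Section 3 gives the exact inequalities, and Section 4 treats maximization of the observed marginal likelihood. Section 5 shows that neither the weighting nor log-concavity can be dropped. Conclusions follow.

## 2. BAYES ESTIMATORS AND DILUTION OF THE PRIOR

Consider the model
$$y=G\bar\theta+v,\qquad \bar\theta\in\mathbb R^m, \tag{1}$$
where $G\neq0$ and $\bar\theta$ are deterministic and $v$ is white Gaussian noise of known variance. Dividing by the noise standard deviation, we take this variance to be one. Only the projection of $y$ on the range of $G$ matters, so we take $y\in\mathbb R^r$ with $r=\operatorname{rank}G$. We write $\mu=G\bar\theta$, and $\mathbb E$ for expectation over $v$.

Let $\varphi$ be the standard normal density on $\mathbb R^r$. For a prior $\pi$ on $\mathbb R^m$, set
$$f_\pi(y)=\int\varphi(y-G\theta)\,\pi(d\theta),\qquad U_\pi=\log f_\pi,\qquad b_\pi=\nabla U_\pi .$$
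The posterior mean and covariance of $G\theta$ exist for every $\pi$ and equal
$$\hat y_\pi=y+b_\pi,\qquad \Gamma_\pi=I+\nabla b_\pi .$$
The posterior mean of $e^{|y-G\theta|^2/2}$ is $\varphi(0)/f_\pi(y)$. Jensen's inequality therefore gives
$$|b_\pi|^2+\operatorname{tr}\Gamma_\pi\le 2\log\big(\varphi(0)/f_\pi(y)\big). \tag{2}$$

For a kernel $P\succeq0$, put $\Sigma_P=I+GPG^\top$. The prior $N(0,P)$ gives the estimator $\hat y_P=y-\Sigma_P^{-1}y$. We compare other estimators with $\hat y_P$ through
$$\|x\|_P^2=x^\top\Sigma_Px,\qquad MSE_P(\hat y)=\mathbb E\|\hat y-\mu\|_P^2 .$$
Up to additive constants, the criteria of [Aravkin et al., 2012] are $MSE^y=\mathbb E|\hat y-\mu|^2$ and $MSE^W=\mathbb E|G^\top(\hat y-\mu)|^2$. Thus
$$MSE_{\lambda I}=MSE^y+\lambda\,MSE^W. \tag{3}$$

**Definition 1.** For $t\in[0,1]$, the *dilution* $\pi_t$ of $\pi$ towards $P$ is the law of $\sqrt{1-t}\,\theta+\sqrt t\,\xi$, where $\theta\sim\pi$ and $\xi\sim N(0,P)$ are independent. A family of priors is *$P$-stable* if it contains all these dilutions of its members.

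The following families are examples.

(a) *Convex kernel families.* If $\mathcal P$ is convex, then $\{N(0,P'):P'\in\mathcal P\}$ is $P$-stable for every $P\in\mathcal P$. This includes ridge regression, group priors for several inputs, and nonnegative combinations of stable spline kernels [Chen et al., 2014].

(b) *Variance components.* Let $\theta_1,\dots,\theta_p$ be independent random vectors with arbitrary laws. Let $\pi^\eta$ be the law of
$$\theta=\sum_{j=1}^p\sqrt{\eta_j}\,\theta_j,\qquad \eta\in\mathcal K, \tag{4}$$
where $\mathcal K\subset\mathbb R_+^p$ is convex. Call $\eta^0\in\mathcal K$ a *Gaussian point* if $\theta_j$ is zero-mean Gaussian whenever $\eta_j^0>0$, and write $\pi^{\eta^0}=N(0,P)$. Dilution towards $P$ replaces $\eta$ by $(1-t)\eta+t\eta^0$, so the family is $P$-stable.

(c) *Nonparametric priors.* The family of all priors with i.i.d. coordinates is $\lambda I$-stable for every $\lambda\ge0$.

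**Proposition 2.** For any $\pi$ and $P$, let $g=\hat y_\pi-\hat y_P$, and let $J(\pi,y)$ be the right derivative of $\log f_{\pi_t}(y)$ at $t=0$. Then
$$\|\hat y_\pi-\mu\|_P^2+\|g\|_P^2=\|\hat y_P-\mu\|_P^2+4J(\pi,y)+2\big[v^\top\Sigma_Pg-\operatorname{tr}(\Sigma_P\nabla g)\big]. \tag{5}$$
If $\pi$ does not depend on $y$, then
$$MSE_P(\hat y_\pi)+\mathbb E\|\hat y_\pi-\hat y_P\|_P^2=MSE_P(\hat y_P)+4\,\mathbb E J(\pi,y), \tag{6}$$
and $\mathbb EJ(\pi,y)$ is the right derivative of $\mathbb E\log f_{\pi_t}(y)$ at $t=0$.

*Proof.* Write $f,b,\Sigma$ for $f_\pi,b_\pi,\Sigma_P$. The density $f_{\pi_t}$ is the $\pi$-mixture of the densities $N(\sqrt{1-t}\,G\theta,\ I+t(\Sigma-I))$. For fixed $y$ and $t\le1/2$, their $t$-derivatives are bounded in $\theta$, so we may differentiate under the integral. Using $\int G\theta\,\varphi(y-G\theta)\pi(d\theta)=yf+\nabla f$, we get
$$2\,\partial_tf_{\pi_t}\big|_{t=0}=\operatorname{tr}\big((\Sigma-I)\nabla^2f\big)+\operatorname{div}(yf+\nabla f)=\operatorname{tr}(\Sigma\nabla^2f)+\operatorname{div}(yf).$$
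Since $g=b+\Sigma^{-1}y$, division by $f$ gives
$$2J=\operatorname{tr}(\Sigma\nabla b)+b^\top\Sigma b+y^\top b+r=\operatorname{tr}(\Sigma\nabla g)+\|g\|_P^2-y^\top g. \tag{7}$$
On the other hand, $\hat y_P-\mu=v-\Sigma^{-1}y$, so
$$\|\hat y_\pi-\mu\|_P^2-\|\hat y_P-\mu\|_P^2=\|g\|_P^2+2v^\top\Sigma g-2y^\top g .$$
Together with (7), this proves (5).

Choose $R$ so that $|G\theta|\le R$ has probability at least $1/2$ under every $\pi_t$. Then $f_{\pi_t}(y)\ge\frac12\varphi(0)e^{-(|y|+R)^2/2}$. By (2), $|b_{\pi_t}|^2+\operatorname{tr}\Gamma_{\pi_t}=O(1+|y|^2)$ uniformly in $t$. Gaussian integration by parts thus applies, and the bracket in (5) has mean zero. This proves (6).

Finally, $(\pi_t)_s=\pi_{t+s(1-t)}$, so $\partial_t\log f_{\pi_t}=J(\pi_t,y)/(1-t)$. By (7) this is $O(1+|y|^2)$ for $t\le1/2$, and dominated convergence gives the last claim. ■

## 3. EXACT MEAN SQUARED ERROR INEQUALITIES

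We begin with the prior at which marginal likelihood maximization aims: the maximizer of the expected criterion. It depends on $\bar\theta$, so it is a target and not an estimator.

**Theorem 3.** Let $\pi^*$ maximize $\mathbb E\log f_\pi(y)$ over a family $\mathcal F$. For every $P$ such that $\mathcal F$ is $P$-stable,
$$MSE_P(\hat y_{\pi^*})+\mathbb E\|\hat y_{\pi^*}-\hat y_P\|_P^2\le MSE_P(\hat y_P). \tag{8}$$

*Proof.* The dilutions of $\pi^*$ lie in $\mathcal F$. Hence $\mathbb EJ(\pi^*,y)\le0$, and (6) applies. ■

Thus any departure of $\hat y_{\pi^*}$ from the competitor is an improvement. If $\mathcal F$ is $\lambda I$-stable for all $\lambda$, then by (3) every ridge estimator different from $\hat y_{\pi^*}$ is strictly worse in $MSE^y$ or in $MSE^W$.

This explains the weighting found by [Aravkin et al., 2012]. Let the data length $n$ grow, with $m$ fixed and $G^\top G/n\to\Psi\succ0$. For each $\lambda>0$,
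$$MSE^y(\hat y_{\lambda I})\to m,\qquad MSE^W(\hat y_{\lambda I})-\operatorname{tr}G^\top G\to|\bar\theta|^2/\lambda^2-2m/\lambda .$$
The output term in (3) ceases to distinguish between positive values of $\lambda$, and only $MSE^W$ remains.

The next result concerns an actual estimator, in which the hyperparameters are weighted by their marginal likelihood.

**Theorem 4.** In (4), let the components have arbitrary laws, and let $\mathcal K$ be compact, convex and of dimension $k$. Let $\hat y$ be the posterior mean of $G\theta$ when $\eta$ is uniform on $\mathcal K$. For every $G$, every $\bar\theta$ and every Gaussian point of $\mathcal K$, with kernel $P$,
$$MSE_P(\hat y)+\mathbb E\|\hat y-\hat y_P\|_P^2\le MSE_P(\hat y_P)+4k. \tag{9}$$
The same holds for the flat hyperprior on $\mathcal K=\mathbb R_+^k$, provided that $\int f_{\pi^\eta}(y)\,d\eta<\infty$ for all $y$.

*Proof.* We use a volume comparison, as [Blum and Kalai, 1999] do for universal portfolios. Let $\pi$ be the uniform mixture of the $\pi^\eta$, and let $\eta^0$ be the Gaussian point. Then $\pi_t$ is the uniform mixture over $(1-t)\mathcal K+t\eta^0$. This subset of $\mathcal K$ has relative volume $(1-t)^k$. Hence $f_{\pi_t}\le(1-t)^{-k}f_\pi$, so $J(\pi,y)\le k$ for all $y$, and (6) gives (9).

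For the flat hyperprior, apply (9) on $[0,\Lambda]^k$ and let $\Lambda\to\infty$. The limiting posterior of $G\theta$ has a finite Laplace transform, so the posterior means converge pointwise. Fatou's lemma concludes. ■

The remainder does not depend on $G$, $\bar\theta$, $P$ or the laws of the components. These may be sparse, heavy-tailed, multimodal or themselves hierarchical.

**Corollary 5.** Let $r\ge3$. Give $\lambda$ a flat prior on $\mathbb R_+$, let $\theta|\lambda\sim N(0,\lambda I)$, and let $\hat y$ be the posterior mean of $G\theta$. For every $\bar\theta$ and every $\lambda\ge0$,
$$MSE^y(\hat y)+\lambda MSE^W(\hat y)\le MSE^y(\hat y_{\lambda I})+\lambda MSE^W(\hat y_{\lambda I})+4 .$$

*Proof.* The marginal likelihood is bounded and is $O(\lambda^{-r/2})$, hence integrable. Apply Theorem 4 and (3). ■

Dividing by $\lambda$ and letting $\lambda\to\infty$ recovers the known fact that this estimator is never worse than least squares in $MSE^W$.

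Theorem 4 also yields bounds on the unweighted error. Suppose that $P=\lambda(G^\top G)^\dagger$, with $\lambda=|\mu|^2/r$, is the kernel of a Gaussian point. Then $\Sigma_P=(1+\lambda)I$, and (9) gives
$$MSE^y(\hat y)\le\frac{r|\mu|^2}{r+|\mu|^2}+4k .$$
This is an oracle inequality of James–Stein type, however badly the other components are chosen.

## 4. MAXIMIZATION OF THE OBSERVED MARGINAL LIKELIHOOD

Now let $\hat\pi$ be a measurable maximizer of $f_\pi(y)$ over $\mathcal F$, and let $\hat y^{ML}=\hat y_{\hat\pi}$. The bracket in (5) need no longer have mean zero. Throughout this section $\Sigma=\Sigma_P$, $L=\|\Sigma\|$ is its operator norm, and $C$ denotes universal constants.

**Theorem 6.** Let $\mathcal F=\{N(0,P'):P'\in\mathcal P\}$, where $\mathcal P$ is compact, convex and of dimension $k$. Put $\bar L=\max_{P'\in\mathcal P}\|\Sigma_{P'}\|$ and $M_0=r+|\mu|^2$. For every $P\in\mathcal P$,
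$$MSE_P(\hat y^{ML})\le MSE_P(\hat y_P)+L\big[15k\log(3\bar LM_0)+6\big].$$
For ridge regression over all $\lambda\ge0$, the same holds with $k\log(3\bar LM_0)$ replaced by $\log(1+rM_0)$.

*Proof.* For the prior $N(0,P')$ we have $g=\Delta y$, where $\Delta=\Sigma^{-1}-\Sigma_{P'}^{-1}$ and $\|\Delta\|\le1$. At the maximizer, $J\le0$. By (5), the excess loss over $\hat y_P$ is at most the value, at the selected $\Delta$, of
$$X(\Delta)=-\|\Delta y\|_P^2+2\big[v^\top\Sigma\Delta y-\operatorname{tr}(\Sigma\Delta)\big].$$

Fix $\Delta$ and put $W=|\Sigma^{1/2}\Delta\mu|^2+\|\Sigma^{1/2}\Delta\|_F^2$. Then
$$X=-W+c^\top v+v^\top Av-\operatorname{tr}A,$$
where $c=2(I-\Delta)\Sigma\Delta\mu$ and $A$ is the symmetric part of $(2I-\Delta)\Sigma\Delta$. We have $\|A\|\le3L$ and $\|A\|_F^2+|c|^2/2\le9LW$. Diagonalizing $A$ gives, for $\beta=1/(15L)$,
$$\log\mathbb Ee^{\beta X}\le-\beta W+\frac{\beta^2(\|A\|_F^2+|c|^2/2)}{1-2\beta\|A\|}\le0 .$$
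The maximum of $X$ over $H$ fixed matrices therefore has mean at most $15L\log H$.

If $\|\Delta-\Delta'\|\le1/M_0$, then
$$|X(\Delta)-X(\Delta')|\le2L\big(|y|^2+|v||y|+r\big)/M_0,$$
and the right side has mean at most $6L$. It remains to bound the size of a $1/M_0$-net.

The matrices $\Sigma_{P'}$ lie in an affine space of dimension at most $k$ and have diameter at most $\bar L$. Inversion is 1-Lipschitz on them, so $(3\bar LM_0)^k$ points suffice. For ridge regression, $\Sigma_{\lambda I}^{-1}$ decreases with $\lambda$ and its trace runs from $r$ to $0$. Equally spaced values of the trace give a net of at most $1+rM_0$ points. ■

We turn to nonlinear estimators. Put
$$M=|\mu|^2+r\log(eL).$$
Let $\mathcal N(\varepsilon)$ be the least number of priors $\pi^1,\pi^2,\ldots\in\mathcal F$ such that each $\pi\in\mathcal F$ satisfies, for some $j$,
$$|U_\pi(x)-U_{\pi^j}(x)|\le\varepsilon M\qquad\text{whenever }|x|\le10\sqrt M .$$

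**Theorem 7.** Let $\mathcal F$ be a $P$-stable family of log-concave priors, parametric or not. For every $\varepsilon>0$,
$$MSE_P(\hat y^{ML})+\mathbb E\|\hat y^{ML}-\hat y_P\|_P^2\le MSE_P(\hat y_P)+CLM\sqrt\delta, \tag{10}$$
where $\delta=\varepsilon+\log(e\,\mathcal N(\varepsilon))/M$.

*Proof.* We use two standard facts.

- Under a log-concave prior, the posterior of $G\theta$ is log-concave relative to a standard Gaussian. Hence the posterior variance of a smooth $h$ is at most the posterior mean of $|\nabla h|^2$ [Brascamp and Lieb, 1976].
- A smooth, centred function $Z$ of $v$ satisfies $\|Z\|_{L^q}\le C\sqrt q\,\||\nabla Z|\|_{L^q}$ for $q\ge2$ [Pisier, 1986].

*Step 1: reduction.* Write $U=U_{\hat\pi}$ and $b=b_{\hat\pi}(y)$. When $U$ is evaluated at other points, $\hat\pi$ is held fixed. We have
$$\|\hat y^{ML}-\mu\|_P^2+\|\hat y^{ML}-\hat y_P\|_P^2-\|\hat y_P-\mu\|_P^2=2R,\qquad R=(y+\Sigma b)^\top(v+b).$$
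Since $N(0,P)\in\mathcal F$, maximality and (2) give $|b|^2\le y^\top\Sigma^{-1}y+\log\det\Sigma$. Thus
$$V:=r+|y|^2+|v|^2+|b|^2\quad\text{satisfies}\quad\mathbb EV\le4M .$$
In particular $\mathbb ER\le CLM$, which settles the case $\delta>1$. Assume $\delta\le1$ and put $t=\sqrt\delta/L$.

*Step 2: smoothing.* Let $\zeta\sim N(0,t\Sigma)$ be independent of $v$, and set $\tilde U_\pi(x)=\mathbb E_\zeta U_\pi(x+\zeta)$. The first fact gives $0\preceq\Gamma_\pi\preceq I$. So $U_\pi$ and $\tilde U_\pi$ have Hessians between $-I$ and $0$.

For a unit vector $e$, the derivative of $\operatorname{tr}(\Sigma\Gamma_\pi)$ along $e$ is the posterior covariance of $e^\top G\theta$ and $\|G\theta-\hat y_\pi\|_P^2$. By the first fact, their variances are at most $1$ and $4L^2r$. The heat equation then gives
$$|\nabla\tilde U_\pi(x)-b_\pi(x)|=\Big|\frac t2\int_0^1\mathbb E_\zeta\nabla\operatorname{tr}(\Sigma\Gamma_\pi)(x+\sqrt s\,\zeta)\,ds\Big|\le tL\sqrt r. \tag{11}$$

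*Step 3: maximality.* Comparing $\hat\pi$ with its dilution of weight $t/(1+t)$ gives
$$U(y)\ge\frac r2\log(1+t)+\log\mathbb E_\zeta\exp U(\sqrt{1+t}\,y+\zeta).$$
Shift the mean of $\zeta$ by $t\Sigma b$ and apply Jensen's inequality. With $d=(\sqrt{1+t}-1)y+t\Sigma b$, this yields
$$U(y)\ge\frac r2\log(1+t)+\tilde U(y+d)-\frac t2\,b^\top\Sigma b .$$
By Step 2, $\tilde U(y+d)\ge\tilde U(y)+d^\top b-tL\sqrt r\,|d|-|d|^2/2$. Therefore
$$U(y)\ge\tilde U(y)+\frac t2\big(r+y^\top b+b^\top\Sigma b\big)-C\delta V. \tag{12}$$

Let $T=(I+t\Sigma)^{1/2}$, so that $\|T-I\|\le tL/2$ and $\|T-I-t\Sigma/2\|\le\delta/8$. The Hessian bound gives
$$U(\mu+Tv)\ge U(y)+\frac t2\,b^\top\Sigma v-C\delta V. \tag{13}$$
Define $Z_\pi=U_\pi(\mu+Tv)-\tilde U_\pi(\mu+v)$. Adding (12) and (13), and using $\mathbb E\,y^\top v=r$, we obtain
$$\frac t2\,\mathbb ER\le\mathbb EZ_{\hat\pi}+C\delta M. \tag{14}$$

*Step 4: a fixed prior.* Both $\mu+Tv$ and $\mu+v+\zeta$ have law $N(\mu,I+t\Sigma)$. Hence $\mathbb EZ_\pi=0$ for fixed $\pi$. By (11), and because $b_\pi$ is 1-Lipschitz,
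$$|\nabla_vZ_\pi|=|Tb_\pi(\mu+Tv)-\nabla\tilde U_\pi(y)|\le C\sqrt\delta\,\big(|b_\pi(\mu)|+|v|+\sqrt r\big).$$
Take $q=2\log(e\,\mathcal N(\varepsilon))$. Then $2\le q\le2\delta M$, and so $\||v|\|_{L^q}\le C\sqrt M$. By the second fact, the variables
$$Y_j=Z_{\pi^j}\big/\big(|b_{\pi^j}(\mu)|+\sqrt M\big)$$
have $L^q$ norm at most $C\sqrt{\delta q}$. Since $\mathcal N(\varepsilon)^{1/q}\le e$,
$$\big\|\max_j|Y_j|\big\|_{L^2}\le C\delta\sqrt M. \tag{15}$$

*Step 5: the selected prior.* Let $\pi^{\hat\jmath}$ approximate $\hat\pi$, and put $h=U-U_{\pi^{\hat\jmath}}$. Then $\|\nabla^2h\|\le1$, and $|h|\le\varepsilon M$ on the ball of radius $10\sqrt M$. A central difference with step $\sqrt M$ gives $|\nabla h(0)|\le2\sqrt M$. Consequently
$$|\nabla h(\mu)|\le3\sqrt M,\qquad |h(x)|\le\varepsilon M+|x|^2\,\mathbf 1\{|x|>10\sqrt M\}.$$
The last term has mean at most $C$ under $N(\mu,I+t\Sigma)$, because $I+t\Sigma\preceq2I$ and $|\mu|^2+r\le M$. Thus
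$$\mathbb E|Z_{\hat\pi}-Z_{\pi^{\hat\jmath}}|\le C(\varepsilon M+1)\le C\delta M .$$
Moreover, $|b_{\pi^{\hat\jmath}}(\mu)|\le|b|+|v|+3\sqrt M$ has second moment at most $CM$. By (15) and the Cauchy–Schwarz inequality, $\mathbb EZ_{\pi^{\hat\jmath}}\le C\delta M$.

Now (14) gives $\mathbb ER\le C\delta M/t=CLM\sqrt\delta$. ■

**Remark 8.** Consider (4) with log-concave components and $\mathcal K\subset[0,1]^p$. Let $B$ be the sum of the prior means of $|G\theta_j|^2$. Then
$$\log\mathcal N(1/M)\le Cp\log\big(pM(2+B)\big).$$

To see this, note that $\kappa=\log(\varphi(0)/f_{\pi^\eta}(x))\le|x|^2+pB$ by Jensen's inequality. The posterior of $(\theta_1,\dots,\theta_p)$ has density at most $e^\kappa$ relative to the prior. For the norm of a log-concave vector, the $L^{2q}$ norm is at most $Cq$ times the $L^2$ norm [Borell, 1974]. Taking $q=1+\kappa$ bounds the posterior mean of $|G\theta_j|^2$ by $C(1+\kappa)^2B$.

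The derivative of $U_{\pi^\eta}(x)$ in $\sqrt{\eta_j}$ is the posterior mean of $(G\theta_j)^\top(x-G\theta)$. By (2), its absolute value is at most $C(1+\kappa)^{3/2}\sqrt B$. A grid in the $\sqrt{\eta_j}$ gives the claim.

Theorems 6 and 7 are suited to problems with many parameters. Suppose that $k,p,L,\bar L$ are bounded and that $|\mu|^2$ and $B$ are $O(r)$. The remainders are then $O(\log r)$ and, for the families of Remark 8, $O(\sqrt{r\log r})$. By comparison, least squares has $MSE_P=\operatorname{tr}\Sigma_P\ge r$. Because of the factor $L$, these two theorems are not informative when $n\to\infty$ with $m$ fixed. Theorems 3 and 4 have no such limitation.

## 5. SHARPNESS OF THE RESULTS

We first show that the weighting is forced, already for ridge regression.

**Proposition 9.** Let $G$ have full column rank, and fix $\lambda>0$ and $Q\succ0$. Let $\hat\theta_\lambda$ be the ridge estimator and
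$$F(\lambda)=\mathbb E(\hat\theta_\lambda-\bar\theta)^\top Q(\hat\theta_\lambda-\bar\theta).$$
Let $\lambda^*$ maximize the expected log marginal likelihood. If $F(\lambda^*)\le F(\lambda)$ for every $\bar\theta$, then $Q$ is a multiple of $G^\top\Sigma_{\lambda I}G$.

*Proof.* Rotate coordinates so that $G^\top G=\operatorname{diag}(d_i^2)$. Put $e_i=(1+\lambda d_i^2)^{-1}$ and $s_i=\bar\theta_i^2-\lambda$. The derivative at $\lambda$ of the expected log marginal likelihood is $\ell(s)=\frac12\sum_id_i^4e_i^2s_i$, while
$$F'(\lambda)=-2\sum_iQ_{ii}d_i^2e_i^3s_i-\sum_{i\ne j}Q_{ij}e_ie_j(d_i^2e_i+d_j^2e_j)\bar\theta_i\bar\theta_j .$$

At $s=0$, the point $\lambda$ is the unique maximizer and is nondegenerate. For small $s$, the maximizer $\lambda^*$ is therefore unique and continuous in $s$, and $\lambda^*-\lambda$ has the sign of $\ell(s)$.

Suppose that $\ell(s)=0$ but $F'(\lambda)\ne0$ at some small $s$. A small change of $s$ would then give $F(\lambda^*)>F(\lambda)$. Hence $F'(\lambda)=0$ whenever $\ell(s)=0$ and $s$ is small, for all signs of the $\bar\theta_i$.

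Taking $s=0$ and varying the signs shows that $Q$ is diagonal. The two linear forms in $s$ are then proportional, so $Q_{ii}\propto d_i^2(1+\lambda d_i^2)$. ■

Next, Theorem 7 fails without log-concavity, although Theorem 4 continues to hold. The construction is inspired by the freezing transition of the random energy model [Derrida, 1981].

**Theorem 10.** Let $G=P=I_n$ and $|\bar\theta|^2=n$, so that $MSE^y(\hat y_P)=n/2$. There are $P$-stable families $\mathcal F_n$ with $\log\mathcal N(1/n)=O(n^{3/4})$ for which
$$MSE^y(\hat y^{ML})\ge(1-o(1))\,n .$$
Integration over the same family, with a suitable hyperprior, gives $MSE^y\le n/2+2$.

*Proof.* Put $D=n^{3/4}$, $K=\lceil2^{n/2}e^{-D}\rceil$ and $H=\lceil e^{1.1D}\rceil$. Draw $H$ lists of $K$ points $u_{ij}\sim N(0,I)$, all independent and independent of $v$. Let $\mathcal F_n$ consist of the uniform laws on these lists and their dilutions.

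Take the list and the dilution weight $t$ uniformly at random. This is an instance of (4) with $k=1$, and $\Sigma_P=2I$. Theorem 4 gives the last claim.

Write $c=\sqrt{1-t}$, and let $\varphi_s$ be the density of $N(0,sI)$. The marginal likelihood of list $j$, divided by $\varphi_2(y)$, is
$$\rho_{j,c}=\sum_{i=1}^Kw_c(u_{ij}),\qquad w_c(u)=\frac{\varphi_{2-c^2}(y-cu)}{K\varphi_2(y)} .$$
Condition on a $y$ with $|y|^2=2n+O(n^{2/3})$ and $y^\top\bar\theta=n+O(n^{2/3})$. This event has probability tending to one.

The function $Kw_c$ is the density of $Q_c=N(cy/2,(1-c^2/2)I)$ relative to $N(0,I)$. Under $Q_c$, the quadratic functions $\log(Kw_c(u))$ and $|u-\bar\theta|^2$ have variances $O(n)$ and respective means
$$\frac n2\log\frac2{2-c^2}+O(n^{2/3}),\qquad (2-c)n+O(n^{2/3}). \tag{16}$$
Call $u$ *typical for $c$* if both lie within $n^{0.9}$ of their means. By the tail bound for Gaussian quadratic forms, the other points have $Q_c$-probability $O(e^{-an^{0.8}})$, with $a>0$ independent of $c$.

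With probability tending to one, all $u_{ij}$ have norm $O(\sqrt n)$. Then $|\partial_c\log w_c(u_{ij})|=O(n)$ for all data of norm $O(\sqrt n)$, which gives the bound on $\mathcal N(1/n)$. It also lets us round $c$ to a grid of mesh $n^{-2}$, changing each weight by a factor $1+o(1)$.

With probability tending to one, the following hold simultaneously for all lists and all grid values of $c$.

1. *Some $\rho_{j,1}$ exceeds $e^{0.9D}$.* The set where $\log(Kw_1)=\frac n2\log2+O(n^{2/3})$ has $Q_1$-probability at least $1/2$. Its $N(0,I)$-probability is thus at least $2^{-n/2}e^{-O(n^{2/3})}$. Since $HK\ge2^{n/2}e^{0.1D}$, it contains one of the points, whose weight is $e^{D-O(n^{2/3})}$.

2. *No list has two weights above $e^{0.6D}$.* Each weight has mean $1/K$. For a given list and $c$, Markov's inequality bounds this probability by $e^{-1.2D}$, and $Hn^2e^{-1.2D}\to0$.

3. *In each list, the weights not exceeding $e^{0.6D}$ sum to at most $e^{0.7D}$.* Let $Y$ be their sum divided by $e^{0.6D}$. Since $e^x\le1+2x$ on $[0,1]$, the mean of $e^Y$ is at most $e^2$. So $Y>e^{0.1D}$ has probability at most $\exp(2-e^{0.1D})$.

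4. *Every point with $w_c\ge1$ is typical for $c$.* For each $c$, the expected number of exceptions is $O(He^{-an^{0.8}})$.

By 1–3, at any maximizer a single point $u$ carries a fraction $1-o(1)$ of the posterior weight, and $w_c(u)\ge1$. By 4 and (16),
$$\log K\le\frac n2\log\frac2{2-c^2}+o(n).$$
This forces $c\to1$, and then $|u-\bar\theta|^2=n+o(n)$.

Given a point $u'$ of the selected list, the posterior mean is $cu'+\frac{1-c^2}{2-c^2}(y-cu')$. Hence $|\hat y^{ML}-u|=o(\sqrt n)$, and $|\hat y^{ML}-\bar\theta|^2/n\to1$ in probability. By Fubini's theorem, this convergence holds for some deterministic sequence of lists whose points have norm $O(\sqrt n)$. ■

## 6. CONCLUSIONS

The weighted MSE of [Aravkin et al., 2012] is the large-sample limit of the output error weighted by a Gaussian competitor's output covariance. For families closed under dilution, the marginal likelihood controls this error at every data length, even when the prior is wrong.

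The guarantee has no remainder for the maximizer of the expected criterion. It costs at most $4k$ when $k$ variance components are integrated out uniformly. It survives maximization, with a larger remainder, for log-concave priors, but not for all priors.

Two questions remain open: (i) the treatment of an unknown noise variance, and (ii) nonconvex kernel families, such as a single stable spline kernel with tuned decay rate. The present results cover convex combinations of such kernels.
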